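# The local error bound for wLCP: an exact characterization of the matrices for which it always holds

Claude

*Autonomous unpublished manuscript*

**Abstract:** Levenberg-Marquardt methods for the weighted Linear Complementarity Problem (wLCP) avoid the nonsingularity condition by assuming a local error bound. For zero weights this bound holds for every matrix, by a theorem of Robinson. We show that with weights it can fail, and we determine exactly the coefficient matrices for which it cannot. The weighted Fischer-Burmeister residual provides a local error bound at every solution, for all right-hand sides and all weights, if and only if the rank of an explicit matrix pencil is constant on each open face of the unit cube. All monotone, column sufficient and row sufficient problems have this property. For problems in standard form it implies the $P_0$ property and is strictly stronger. With $p\ge1$ positive weights, a local Hölderian error bound of order $81^{-p}$ always holds, while some $P_0$ problems admit no order above $2^{-p}$. As an application, under the rank property a safeguarded Levenberg-Marquardt method converges Q-quadratically from every point sufficiently close to a solution, without nonsingularity, isolatedness or strict complementarity.

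**Keywords:** weighted linear complementarity problem; local error bound; sufficient matrix; constant rank; Levenberg-Marquardt method

**Mathematics Subject Classification:** 90C33, 90C31, 65K05

## 1. Introduction

The weighted Linear Complementarity Problem of Potra [13] asks for $z=(x,s,y)\in\mathbb R^n\times\mathbb R^n\times\mathbb R^m$ with

$$\text{(wLCP)}\qquad x,s\ge0,\qquad Px+Qs+Ry=d,\qquad xs=w.\tag{1.1}$$

The matrix $A:=(P\ \ Q\ \ R)$ has $n+m$ rows, $R$ has full column rank, $w\ge0$, and products of vectors are componentwise. The special case

$$x,s\ge0,\qquad s=Mx+q,\qquad xs=w\tag{1.2}$$

will be called the *standard form*. It corresponds to $m=0$, $P=M$, $Q=-I$ and $d=-q$.

Potra showed that the wLCP contains the Fisher market problem, and he gave interior-point methods for monotone and sufficient problems [13, 14]. Smoothing Newton methods, such as that of Zhang [21], converge fast under a nonsingularity condition. To remove that condition, Tang and Zhou [16, 17] and He and Tang [6] followed Yamashita and Fukushima [20]. They assumed a *local error bound*: near a solution, the distance to the solution set is at most a multiple of the residual. He and Tang [6] also proposed studying the weaker Hölderian bounds used by Wang and Fan [19].

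These results leave open which wLCPs satisfy the assumption. For $w=0$, the Fischer-Burmeister residual provides a local error bound for every matrix. This follows from Robinson's theorem on polyhedral multifunctions [15]; see also Luo and Tseng [11], and Mangasarian and Ren [12] for global bounds. A positive weight replaces two half-axes by a hyperbola, and polyhedrality is lost. General results on polynomial systems [10] give only Hölderian bounds, whose order deteriorates with the dimension. To our knowledge, no weighted counterpart of Robinson's theorem has been given.

We show that the answer is governed by the pencil

$$J(t):=\begin{pmatrix}P&Q&R\\ \operatorname{diag}(t_i)&\operatorname{diag}(1-t_i)&0\end{pmatrix},\qquad t\in[0,1]^n.\tag{1.3}$$

We say that $A$ has the *facial rank property* if the rank of $J(t)$ depends only on which $t_i$ equal $0$ and which equal $1$. Our results, for the weighted Fischer-Burmeister residual, are as follows.

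(i) The local error bound holds at every solution, for all $d$ and all $w\ge0$, **if and only if** $A$ has the facial rank property. If the property fails, some instance admits no bound of order above $1/2$ (Theorem 3.2).

(ii) Every monotone, column sufficient or row sufficient wLCP has the property, so for these problems the assumption is always true. In standard form,

$$\{\text{column sufficient}\}\cup\{\text{row sufficient}\}\ \subsetneq\ \{\text{facial rank property}\}\ \subsetneq\ P_0 .$$

(iii) Over all wLCPs with $p\ge1$ positive weights, the worst Hölderian order lies between $81^{-p}$ and $2^{-p}$. The lower estimate is independent of the dimension, and the upper one comes from a $P_0$ problem (Theorems 4.1 and 4.2).

(iv) Under the facial rank property, a safeguarded Levenberg-Marquardt method with one linear system per iteration converges locally Q-quadratically near every solution (Theorem 5.2).

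Constant rank conditions have been a source of error bounds since Janin [8]. For complementarity systems they can be imposed on each branch of the complementarity conditions. This gives the *piecewise* error bound, under which Fischer et al. [5] proved quadratic convergence of Newton-type methods. That route cannot give (i), because under the facial rank property the bound can fail on a branch (Example 3.1). We use the interior points of the faces of the cube to treat all branches together.

Section 2 introduces the residual and studies the facial rank property. Section 3 proves the characterization, and Section 4 treats Hölderian bounds. Section 5 presents the algorithm, and Section 6 concludes.

We write $\|\cdot\|$ for the Euclidean norm, $z_i:=(x_i,s_i)$, $\mathcal W:=\{i:w_i>0\}$, and $\mathcal Z^*$ for the solution set of (1.1). The letter $C$ denotes positive constants that may depend on the problem but not on the variable point or the iteration. We use Hoffman's lemma [7]: the distance from a point to the solution set of a consistent system of linear equations and inequalities is at most a constant times its violation. This constant depends only on the coefficient matrix.

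## 2. The residual and the facial rank property

### 2.1. The reformulation of wLCP

For $c\ge0$ let $\Gamma_c:=\{(a,b):a,b\ge0,\ ab=c\}$. With $\varrho:=\sqrt{a^2+b^2+2c}$, define

$$\phi^c(a,b):=a+b-\varrho,\qquad \psi^c:=\tfrac12(\phi^c)^2,\qquad g^c(a,b):=\Big(1-\frac a\varrho,\ 1-\frac b\varrho\Big).$$

Thus $g^c=\nabla\phi^c$ where $\varrho>0$. We set $g^0(0,0):=(\frac12,\frac12)$.

**Lemma 2.1.** *The following statements hold.*

(i) *The zero set of $\phi^c$ is $\Gamma_c$. The function $\psi^c$ has the globally Lipschitz gradient $\phi^cg^c$.*

(ii) *The entries of $g^c$ lie in $[0,2]$ and have sum at least $2-\sqrt2$. Both are positive wherever $\phi^c\ne0$.*

(iii) *$\operatorname{dist}((a,b),\Gamma_c)\le3|\phi^c(a,b)|$ and $|\phi^0(a,b)|\le3\|(a,b)\|$.*

(iv) *$\phi^0(a,b)=g^0(a,b)\cdot(a,b)$. Moreover, whenever the denominator is nonzero,*

$$\phi^c(a,b)=\frac{2(ab-c)}{a+b+\varrho}.\tag{2.1}$$

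*Proof.* Part (i) is in [6, Lemmas 2.1 and 4.1]. The bounds in (ii) and the second bound in (iii) follow from $|a|,|b|\le\varrho$ and $|a+b|\le\sqrt2\varrho$. If $a=\varrho>0$, then $b=c=0$ and $\phi^c(a,b)=0$. The case $b=\varrho$ is symmetric, which completes (ii).

The function $\tau\mapsto\phi^c(a+\tau,b+\tau)$ increases at rate at least $2-\sqrt2$. It therefore has a zero with $|\tau|\le|\phi^c(a,b)|/(2-\sqrt2)$, and this gives the first bound in (iii). Part (iv) is a direct computation. □

We use the residual of [17] and its merit function,

$$\Phi(z):=\begin{pmatrix}Az-d\\ \phi^{w_1}(z_1)\\ \vdots\\ \phi^{w_n}(z_n)\end{pmatrix},\qquad \Psi(z):=\frac12\|\Phi(z)\|^2=\frac12\|Az-d\|^2+\sum_{i=1}^n\psi^{w_i}(z_i).$$

Let $V(z)$ be the matrix obtained from (1.3) by replacing $(t_i,1-t_i)$ with $g^{w_i}(z_i)$. By Lemma 2.1, $\Phi$ is Lipschitz with zero set $\mathcal Z^*$, $V$ is bounded, and $\nabla\Psi=V^T\Phi$ is globally Lipschitz.

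An *error bound of order $\gamma>0$* holds at $z^*\in\mathcal Z^*$ if, for some $\kappa>0$,

$$\operatorname{dist}(z,\mathcal Z^*)\le\kappa\|\Phi(z)\|^\gamma\qquad\text{for all $z$ near }z^*.\tag{2.2}$$

The *local error bound* is the case $\gamma=1$. The *gradient inequality* (or Polyak-Łojasiewicz inequality) holds at $z^*$ if, for some $\xi>0$,

$$\|\nabla\Psi(z)\|\ge\xi\|\Phi(z)\|\qquad\text{for all $z$ near }z^*.\tag{2.3}$$

The next standard lemma, applied with $f=\Psi$ and $\theta=1/2$, shows that (2.3) implies the local error bound.

**Lemma 2.2.** *Let $f:\mathbb R^N\to[0,\infty)$ be continuously differentiable, with $f(v^*)=0$. Suppose that $\|\nabla f\|\ge\xi f^{1-\theta}$ near $v^*$, where $\xi>0$ and $0<\theta<1$. Then $\operatorname{dist}(v,f^{-1}(0))\le\frac2{\xi\theta}f(v)^\theta$ for all $v$ near $v^*$.*

*Proof.* The coercive function $f^\theta+\frac{\xi\theta}2\|\cdot-v\|$ has a minimizer $\bar v$, and $\|\bar v-v\|\le\frac2{\xi\theta}f(v)^\theta$. For $v$ close to $v^*$, the hypothesis applies at $\bar v$. If $f(\bar v)>0$, minimality gives $\|\nabla f^\theta(\bar v)\|\le\xi\theta/2$, whereas the hypothesis gives $\|\nabla f^\theta(\bar v)\|\ge\xi\theta$. Hence $f(\bar v)=0$. □

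**Remark 2.1.** Assumption 4.1 of [6] is stated for the map $\mathrm H$ obtained from $\Phi$ by replacing each $\phi^{w_i}$ with $\psi^{w_i}$. On the affine set $Az=d$ one has

$$\|\mathrm H(z)\|\le\tfrac12\|\Phi(z)\|^2\le C\operatorname{dist}(z,\mathcal Z^*)^2.$$

So $\mathrm H$ provides a local error bound at $z^*$ only if all nearby points of that affine set are solutions. For (1.2) with $w\ne0$ this never happens, since $x_i(Mx+q)_i$ cannot equal a positive constant on an open set. We therefore pose the question for $\Phi$. Since $\|\Phi\|^2\le\|\mathrm H\|^2+2\sqrt n\|\mathrm H\|$, a bound of order $\gamma$ for $\Phi$ gives one of order $\gamma/2$ for $\mathrm H$.

### 2.2. The facial rank property

A partition $\{1,\dots,n\}=F_0\cup F_1\cup F$ defines the *open face*

$$\mathcal F=\{t:\ t_j=0\ (j\in F_0),\quad t_j=1\ (j\in F_1),\quad 0<t_j<1\ (j\in F)\}.$$

**Definition 2.1.** The matrix $A$ has the *facial rank property* (FRP) if $\operatorname{rank}J(t)$ is constant on every open face. In standard form we then also say that $M$ has the FRP.

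The property can be tested by signs alone. Define the subspaces

$$\mathcal L:=\{(a,b):Pa+Qb\in\operatorname{range}R\},\qquad \mathcal L^*:=\{(-Q^T\nu,\,P^T\nu):R^T\nu=0\}.$$

In standard form these are the graphs of $M$ and $M^T$. The problem is *monotone* if $a^Tb\ge0$ on $\mathcal L$. Following [1, 14], it is *column sufficient* if $(a,b)\in\mathcal L$ and $ab\le0$ imply $ab=0$. It is *row sufficient* if the same implication holds on $\mathcal L^*$. Monotone problems are column sufficient.

A pair $(a,b)$ *conforms* to $\mathcal F$ if $b_j=0$ on $F_0$, $a_j=0$ on $F_1$, and for each $j\in F$ either $a_jb_j<0$ or $a_j=b_j=0$. Equivalently, there are $t\in\mathcal F$ and $u\in\mathbb R^n$ with

$$a_j=(1-t_j)u_j,\qquad b_j=-t_ju_j\qquad(j=1,\dots,n).\tag{2.4}$$

In that case $u=a-b$.

**Lemma 2.3.** *For an open face $\mathcal F$, the following statements are equivalent.*

(i) *The rank of $J$ is not constant on $\mathcal F$.*

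(ii) *There are $t\in\mathcal F$, $i\in F$, $(a,b,v)\in\ker J(t)$ and $(\nu,\lambda)\in\ker J(t)^T$ with $a_i\ne b_i$ and $\lambda_i\ne0$. Here $\nu\in\mathbb R^{n+m}$ and $\lambda\in\mathbb R^n$.*

(iii) *There are pairs $(a,b)\in\mathcal L$ and $(a',b')\in\mathcal L^*$ conforming to $\mathcal F$, and an index $i$, with $a_ib_i<0$ and $a_i'b_i'<0$.*

*Proof.* Changing $t_i$ adds a nonzero multiple of $e_{n+m+i}f_i^T$ to $J(t)$, where $f_i:=(e_i,-e_i,0)$. Such a rank-one term raises the rank exactly when

$$f_i\not\perp\ker J(t)\qquad\text{and}\qquad e_{n+m+i}\not\perp\ker J(t)^T.\tag{2.5}$$

This is the condition in (ii), so (ii) implies (i). Conversely, any two points of $\mathcal F$ can be joined by changing one coordinate in $F$ at a time. Under (i), one such change alters the rank, and (2.5) holds at its endpoint of smaller rank.

Next, $(a,b,v)\in\ker J(t)$ means that $Pa+Qb+Rv=0$ and that (2.4) holds with $u=a-b$. Likewise, $(\nu,\lambda)\in\ker J(t)^T$ means that $R^T\nu=0$ and that $(-Q^T\nu,P^T\nu)$ has the form (2.4) with $u=\lambda$. Hence (ii) implies (iii).

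By the same observation, (iii) says that $i\in F$ and that each of the two conditions in (2.5) holds somewhere on $\mathcal F$. Suppose that (iii) holds and the rank is constant on $\mathcal F$. Then the orthogonal projectors onto the two kernels are real analytic on the connected set $\mathcal F$. Each condition in (2.5) therefore holds on an open dense subset of $\mathcal F$, so both hold at some point. This implies (i), a contradiction. □

Recall that $M$ is a $P_0$ *matrix* if all its principal minors are nonnegative.

**Proposition 2.1.** (i) *Every column sufficient problem and every row sufficient problem has the FRP.*

(ii) *$M$ has the FRP if and only if, for each index set $\alpha$, the rank of $M_{\alpha\alpha}+D$ depends only on which entries of the nonnegative diagonal matrix $D$ are positive. In particular, $M$ has the FRP if and only if $M^T$ has it.*

(iii) *In standard form, $J$ has constant rank on $(0,1)^n$ if and only if it is nonsingular there, and this holds if and only if $M$ is a $P_0$ matrix. Hence the FRP implies the $P_0$ property.*

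*Proof.* Column sufficiency excludes the first pair in Lemma 2.3 (iii), and row sufficiency excludes the second. This proves (i).

In standard form let $\alpha=\{j:t_j<1\}$. Eliminating $b=Ma$ identifies $\ker J(t)$ with the kernel of $M_{\alpha\alpha}+\operatorname{diag}(t_j/(1-t_j))_{j\in\alpha}$. This proves (ii).

For (iii), use the classical expansion

$$\det(M+D)=\sum_\alpha\det M_{\alpha\alpha}\prod_{j\notin\alpha}D_{jj}.$$

If $M$ is $P_0$, it is positive for every positive diagonal $D$. Conversely, if the rank is constant for such $D$, it is full, as one sees by taking a large multiple of $I$. The determinant is then positive by continuity. Divide it by $\prod_{j\notin\alpha}D_{jj}$, and let $D_{jj}\to\infty$ off $\alpha$ and $D_{jj}\to0$ on $\alpha$. This gives $\det M_{\alpha\alpha}\ge0$. □

**Remark 2.2.** Like the neighbouring matrix classes, the FRP is co-NP-complete to recognize for rational $M$. The pairs in Lemma 2.3 (iii) solve linear sign conditions, so failure has a certificate of polynomial size. Hardness follows from that of the $P_0$ property [18]. If $M$ is $P_0$, then $M+\varepsilon I$ is a $P$ matrix, hence sufficient. If $M$ is not $P_0$, neither is $M+\varepsilon I$ for a small rational $\varepsilon>0$ of polynomial size.

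## 3. Characterization of the local error bound

We first give a criterion at a single solution. It requires constant rank only with respect to the weighted coordinates.

**Theorem 3.1.** *Let $z^*\in\mathcal Z^*$. Suppose that, for every $t\in[0,1]^n$ with $t_i=s_i^*/(x_i^*+s_i^*)$ for $i\in\mathcal W$, the rank of $J(t)$ is unchanged by sufficiently small changes of the coordinates $t_i$, $i\in\mathcal W$. Then the gradient inequality and the local error bound hold at $z^*$.*

For $w=0$ the hypothesis is empty, so the theorem contains the classical local error bound for the LCP.

*Proof.* By Lemma 2.2 it suffices to prove (2.3). If (2.3) fails, there are $z^k\to z^*$ with

$$r_k:=\|\Phi(z^k)\|>0,\qquad V(z^k)^T\Phi(z^k)/r_k\to0.$$

By Lemma 2.1 (ii), we may pass to a subsequence along which

$$\Phi(z^k)/r_k\to\ell,\qquad g^{w_i}(z_i^k)\to\eta_i(t_i,1-t_i)\quad(i=1,\dots,n),$$

where $\|\ell\|=1$, $\eta_i\ge2-\sqrt2$ and $t\in[0,1]^n$. Put $S:=\operatorname{diag}(1,\dots,1,\eta_1,\dots,\eta_n)$ and $B:=SJ(t)$. Then $V(z^k)\to B$, so

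$$B^T\ell=0.\tag{3.1}$$

We claim that, along a further subsequence,

$$\Phi(z^k)=S_kJ(t^k)(z^k-z^*)+o(r_k),\tag{3.2}$$

where the $S_k$ are diagonal, $S_k\to S$, $t^k\to t$, and $t_j^k=t_j$ for all $j\notin\mathcal W$. We check this row by row. In the first $n+m$ rows it is the identity $Az^k-d=A(z^k-z^*)$.

Let $i\in\mathcal W$. Then $\phi^{w_i}$ is smooth, and its gradient at $z_i^*$ is $(s_i^*,x_i^*)/(x_i^*+s_i^*)$. So $\eta_i=1$ and $t_i=s_i^*/(x_i^*+s_i^*)$. By the mean value theorem,

$$\phi^{w_i}(z_i^k)=\bar g_i^k\cdot(z_i^k-z_i^*),\qquad \bar g_i^k\to(t_i,1-t_i).$$

Writing $\bar g_i^k=\eta_i^k(t_i^k,1-t_i^k)$ gives this row of (3.2) with no error term.

Let $j\notin\mathcal W$. It suffices to show that

$$\phi^0(z_j^k)=\eta_j(t_j,1-t_j)\cdot(z_j^k-z_j^*)+o(r_k).\tag{3.3}$$

We may assume that either $z_j^k=0$ for all $k$, or $z_j^k/\|z_j^k\|$ converges to a unit vector $v$. In the first case $z_j^*=0$, and (3.3) is trivial. In the second case $\eta_j(t_j,1-t_j)=g^0(v)$, and there are three possibilities.

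- If $v=(1,0)$, then $s_j^*=0$ and $g^0(v)=(0,1)$. By (2.1), $\phi^0(z_j^k)=(1+o(1))s_j^k$. Since $|\phi^0(z_j^k)|\le r_k$, this gives (3.3).
- If $v=(0,1)$, the argument is symmetric.
- Otherwise $v\notin\Gamma_0$. Then $z_j^*=0$, because a nonzero $z_j^*$ would give $v=z_j^*/\|z_j^*\|\in\Gamma_0$. Also $\phi^0(v)\ne0$, so homogeneity gives $\|z_j^k\|=O(r_k)$. By Lemma 2.1 (iv),
$$\phi^0(z_j^k)=g^0(z_j^k)\cdot z_j^k=g^0(v)\cdot z_j^k+o(\|z_j^k\|),$$
which is (3.3).

This proves (3.2). The matrices $B_k:=S_kJ(t^k)$ converge to $B$, and by hypothesis they have the same rank as $B$ for large $k$. Hence the orthogonal projectors onto their ranges converge to the projector onto the range of $B$. Dividing (3.2) by $r_k$ and taking the limit gives $\ell\in\operatorname{range}B$. Together with (3.1) this forces $\ell=0$, a contradiction. □

For the converse, we turn a change of rank into a badly behaved instance.

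**Lemma 3.1.** *Suppose that the rank of $J$ is not constant on the open face given by $F_0,F_1,F$. Then there are data $(d,w)$ with $\mathcal W=F$, and a solution $z^*$ with $x^*+s^*>0$, at which no error bound of order $\gamma>1/2$ holds.*

*Proof.* Take $t$, $i$, $h=(a,b,v)\in\ker J(t)$ and $\ell=(\nu,\lambda)\in\ker J(t)^T$ from Lemma 2.3 (ii). Put $u:=a-b$. For positive numbers $\eta_1,\dots,\eta_n$ let

$$\chi:=\sum_{j=1}^n\frac{\lambda_jt_j(1-t_j)u_j^2}{\eta_j}.$$

The $i$th numerator is nonzero, so we can choose the $\eta_j$ with $\chi\ne0$. Define

$$x_j^*:=\eta_j(1-t_j),\qquad s_j^*:=\eta_jt_j,\qquad y^*:=0,\qquad w:=x^*s^*,\qquad d:=Az^*.$$

Then $z^*$ is a solution, $\mathcal W=F$, and $x_j^*+s_j^*=\eta_j>0$. So $\Phi$ is smooth near $z^*$, and $\Phi'(z^*)=J(t)$.

Along the line $z(\tau):=z^*+\tau h$ we have $Az(\tau)=d$ and, by (2.4),

$$x_j(\tau)s_j(\tau)-w_j=-t_j(1-t_j)u_j^2\tau^2.$$

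The denominator in (2.1) is $2\eta_j+O(\tau)$. Therefore

$$\|\Phi(z(\tau))\|=O(\tau^2),\qquad \ell^T\Phi(z(\tau))=-\chi\tau^2+O(\tau^3).$$

Suppose that (2.2) holds with $\gamma>1/2$. Then, as $\tau\downarrow0$, there are solutions $\bar z(\tau)=z(\tau)+o(\tau)$. The gradient of $\ell^T\Phi$ vanishes at $z^*$, so it is $O(\tau)$ on the segment from $z(\tau)$ to $\bar z(\tau)$. Hence

$$0=\ell^T\Phi(\bar z(\tau))=\ell^T\Phi(z(\tau))+o(\tau^2)=-\chi\tau^2+o(\tau^2),$$

which is impossible. □

We can now state the main result.

**Theorem 3.2.** *For a given matrix $A=(P\ \ Q\ \ R)$, the following statements are equivalent.*

(i) *$A$ has the facial rank property.*

(ii) *For all $d$ and all $w\ge0$, the gradient inequality holds at every solution.*

(iii) *For all $d$ and all $w\ge0$, the local error bound holds at every solution.*

(iv) *For all $d$ and all $w\ge0$, an error bound of some order $\gamma>1/2$ holds at every solution with $x^*+s^*>0$.*

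*In particular,* (ii) *and* (iii) *hold for every monotone, column sufficient or row sufficient wLCP.*

*Proof.* In Theorem 3.1 one has $0<t_i<1$ for $i\in\mathcal W$, so small changes of these coordinates stay in the same open face. Thus (i) implies (ii). Lemma 2.2 shows that (ii) implies (iii), and (iii) clearly implies (iv). By Lemma 3.1, (iv) implies (i). The last assertion follows from Proposition 2.1 (i). □

Two further characterizations follow in standard form. Recall that $M$ is an $R_0$ *matrix* if (1.2) with $q=w=0$ has only the zero solution.

**Corollary 3.1.** *Consider the standard form* (1.2).

(i) *The local error bound holds at every solution, for all $q$ and all $w>0$, if and only if $M$ is a $P_0$ matrix.*

(ii) *Every solvable instance with $w\ge0$ has a constant $\kappa$ such that $\operatorname{dist}(z,\mathcal Z^*)\le\kappa\|\Phi(z)\|$ for all $z\in\mathbb R^{2n}$ if and only if $M$ is an $R_0$ matrix with the FRP.*

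*Proof.* For (i), apply Theorem 3.1 and Lemma 3.1 to the open face $(0,1)^n$, and use Proposition 2.1 (iii).

For (ii), let $\Phi_0$ be the residual for $q=w=0$. It is positively homogeneous, and $\Phi-\Phi_0$ is bounded. If $M$ is $R_0$, it follows that

$$\|\Phi(z)\|\ge C^{-1}\|z\|-C\qquad\text{for all }z.\tag{3.4}$$

This gives the bound outside a large ball. Inside the ball it follows from Theorem 3.2 and compactness.

Conversely, global bounds imply the FRP by Theorem 3.2, and hence the $P_0$ property. Let $e=(1,\dots,1)$, $w=e$ and $q=e-Me$, so that $(e,e)$ is a solution. Any solution $(x,s)$ satisfies

$$(s+e)(x-e)+(x+e)(s-e)=0.$$

Thus $(x-e,s-e)\in\ker J(t)$ for some $t\in(0,1)^n$, and the solution is unique. If $\Phi_0(z^0)=0$ with $z^0\ne0$, then $\Phi(\tau z^0)$ stays bounded as $\tau\to\infty$, which contradicts the global bound. So $M$ is $R_0$. □

For $w=0$, the classical bound holds on a whole level set of the residual, even when $\mathcal Z^*$ is unbounded [11, 15]. This stronger form extends to column sufficient problems, and hence to all monotone ones.

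**Theorem 3.3.** *For every solvable column sufficient wLCP there are $\kappa,\varepsilon>0$ such that $\operatorname{dist}(z,\mathcal Z^*)\le\kappa\|\Phi(z)\|$ whenever $\|\Phi(z)\|\le\varepsilon$.*

*Proof.* Fix $z^*\in\mathcal Z^*$ and let $r:=\|\Phi(z)\|$. By Lemma 2.1 (iii) there is $\tilde z$ with

$$\|\tilde z-z\|\le3r,\qquad \tilde z_j\in\Gamma_{w_j}\ \text{ for all }j,\qquad \|A\tilde z-d\|\le Cr.\tag{3.5}$$

Write $\tilde z-z^*=(a,b,v)$. Since $\tilde z_j$ and $z_j^*$ both lie on $\Gamma_{w_j}$, each $(a_j,b_j)$ lies in the closed second or fourth quadrant. By Hoffman's lemma, there is $(a',b',v')\in\ker A$ within distance $Cr$ whose pairs lie in the same quadrants. Column sufficiency gives $a'b'=0$. Hence $\min\{|a_j|,|b_j|\}\le Cr$ for all $j$.

For $j\in\mathcal W$ we have $\tilde x_j\tilde s_j=x_j^*s_j^*>0$. So, when $r$ is small, both $|a_j|$ and $|b_j|$ are at most $Cr$.

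Now consider the linear system in $z'$ consisting of $Az'=d$, the equations $z_j'=z_j^*$ for $j\in\mathcal W$, and, for $j\notin\mathcal W$, membership of $z_j'$ in a chosen half-axis of $\Gamma_0$ containing $\tilde z_j$. Its solutions belong to $\mathcal Z^*$, and $\tilde z$ violates it by at most $Cr$. There are finitely many such systems, and the violation of an inconsistent linear system is bounded away from zero. For small $r$ the system is therefore consistent, and Hoffman's lemma completes the proof. □

**Example 3.1.** Let

$$M=\begin{pmatrix}0&0&0\\-1&0&0\\1&-1&1\end{pmatrix},\qquad q=(0,2,0),\qquad w=(0,1,0).$$

For $u=(1,1,0)$ we have $u(Mu)=(0,-1,0)$ and $u(M^Tu)=(-1,0,0)$. So $M$ is neither column nor row sufficient.

Nevertheless $M$ has the FRP. If $3\in\alpha$, the last column of $M_{\alpha\alpha}+D$ is a positive multiple of the last unit vector, so deleting the last row and column lowers the rank by exactly one. What remains is a principal submatrix of $\left(\begin{smallmatrix}D_{11}&0\\-1&D_{22}\end{smallmatrix}\right)$, whose rank depends only on which $D_{jj}$ vanish.

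By Theorem 3.2, the local error bound holds at $x^*=(1,1,0)$, $s^*=(0,1,0)$. Consider, however, the branch $x_3=0$, $s_3\ge0$. With $x_1=1+\tau$, the equations give

$$x_2=\frac1{1-\tau},\qquad s_3=-\frac{\tau^2}{1-\tau}.$$

So $z^*$ is the only nearby solution on this branch, while points at distance at least $|\tau|$ from it violate the branch by only $O(\tau^2)$. The piecewise error bound of [5] fails here.

## 4. Hölderian error bounds without the facial rank property

For a general matrix, a Hölderian order can be guaranteed in terms of the number of positive weights alone. As in [10], we use the following theorem of D'Acunto and Kurdyka [2]. If a real polynomial $f$ of degree $\delta\ge2$ in $N$ variables vanishes together with its gradient at $v^*$, then near $v^*$, for some $\xi>0$,

$$\|\nabla f\|\ge\xi|f|^{1-\theta},\qquad \theta=\frac1{\delta(3\delta-3)^{N-1}}.\tag{4.1}$$

We apply it after projecting away all unweighted variables.

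**Theorem 4.1.** *If $w$ has exactly $p\ge1$ positive entries, then an error bound of order $81^{-p}$ holds at every solution of* (1.1), *for any $A$ and $d$.*

*Proof.* Let $z$ be near $z^*\in\mathcal Z^*$, put $r:=\|\Phi(z)\|$, and choose $\tilde z$ as in (3.5). For each $j\notin\mathcal W$ choose a half-axis of $\Gamma_0$ containing $\tilde z_j$. It also contains $z_j^*$ when $z$ is close enough to $z^*$.

Let $\Omega$ be the polyhedron defined by the linear equations of (1.1) and these half-axis constraints. It contains $z^*$. Only finitely many such polyhedra occur, so the constants below can be chosen uniformly. Hoffman's lemma gives $z'\in\Omega$ with $\|z'-\tilde z\|\le Cr$.

Let $\pi$ be the projection onto the $2p$ coordinates $v=(x_i,s_i)_{i\in\mathcal W}$. Write the polyhedron $\pi(\Omega)$ as $\{v:a_l^Tv\le b_l\text{ for all }l\}$, and define

$$f(v):=\sum_l\max\{0,a_l^Tv-b_l\}^2+\sum_{i\in\mathcal W}(x_is_i-w_i)^2.$$

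This function is continuously differentiable. At each point near $v^*:=\pi z^*$, its value and gradient agree with those of one of finitely many quartic polynomials, each vanishing with its gradient at $v^*$. So $f$ satisfies (4.1) with $\theta=1/(4\cdot9^{2p-1})$.

Since $f(\pi z')\le Cr^2$, Lemma 2.2 gives a zero $\bar v$ of $f$ with $\|\bar v-\pi z'\|\le Cr^{2\theta}$. The entries of $\bar v$ are positive, because it is close to $v^*$. As $\bar v\in\pi(\Omega)$, Hoffman's lemma gives $\bar z\in\Omega$ with $\pi\bar z=\bar v$ and $\|\bar z-z'\|\le Cr^{2\theta}$. Then $\bar z\in\mathcal Z^*$ and $\|z-\bar z\|\le Cr^{2\theta}$. Finally, $2\theta\ge81^{-p}$. □

Exponential dependence on $p$ cannot be avoided, even in the $P_0$ class, where stationary points of the merit function are solutions. We adapt the familiar repeated-squaring example (see [9]) so that each squaring costs a single weight.

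**Theorem 4.2.** *For every $p\ge1$ there is a problem* (1.2) *with $n=p+2$ and $p$ positive weights that has the following properties. The matrix $M$ is strictly lower triangular with entries in $\{0,\pm1\}$, and hence is $P_0$. At a solution with $x^*+s^*>0$, no error bound of order greater than $2^{-p}$ holds.*

*Proof.* Number the variables $0,\dots,p+1$, and define the affine functions

$$a_0:=x_0-1,\qquad a_j:=x_j-1-a_{j-1}\quad(1\le j\le p).$$

Let $s=Mx+q$ be the system

$$s_0=0,\qquad s_j=1-a_{j-1}\quad(1\le j\le p),\qquad s_{p+1}=a_p,$$

and let $w=(0,1,\dots,1,0)$. Then $M$ has the stated form, and $x^*=(1,\dots,1)$, $s^*=w$ is a solution.

Near this point, the equations $x_js_j=1$ are equivalent to

$$a_j=\frac1{1-a_{j-1}}-1-a_{j-1}=\frac{a_{j-1}^2}{1-a_{j-1}}\qquad(1\le j\le p).\tag{4.2}$$

A nearby solution has $x_{p+1}>0$, so $a_p=0$. By (4.2), it has $x_0=1$.

For small $\tau>0$, take $x_0=1+\tau$, determine $x_1,\dots,x_p$ from (4.2), and put $x_{p+1}=1$ and $s=Mx+q$. The distance from this point to $\mathcal Z^*$ is at least $\tau$. The only nonzero component of $\Phi$ there is $\phi^0(1,a_p)=O(\tau^{2^p})$. Hence (2.2) forces $\gamma\le2^{-p}$. □

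Together with Theorem 3.2 and Example 3.1, this shows that both inclusions displayed in the introduction are strict.

## 5. A Levenberg-Marquardt method

### 5.1. The algorithm

For $K\subseteq\{i:w_i=0\}$, let $G_K$ be the map obtained from $\Phi$ by replacing $\phi^0(z_i)$ with the two components $x_i,s_i$ for each $i\in K$. It is smooth near every point $z$ such that $K$ contains all $i$ with $w_i=0$ and $z_i=0$. By Lemma 2.1 (iii),

$$\|\Phi(z)\|\le3\|G_K(z)\|.\tag{5.1}$$

We choose $K$ by the square-root identification rule of Facchinei, Fischer and Kanzow [4]. Dan, Yamashita and Fukushima [3] used identification of degenerate indices to obtain superlinear convergence for monotone complementarity problems with nonisolated solutions. Here the gradient inequality takes the place of monotonicity.

**Algorithm 5.1.** (A safeguarded Levenberg-Marquardt method)

**Step 0:** Choose $\rho,\sigma\in(0,1)$ and $z^0$. Set $\beta_0:=1$ and $k:=0$.

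**Step 1:** If $\nabla\Psi(z^k)=0$, stop. Otherwise set

$$r_k:=\|\Phi(z^k)\|,\qquad K_k:=\{i:w_i=0,\ \|z_i^k\|\le\sqrt{r_k}\},\qquad \mu_k:=\beta_k^3r_k^2.$$

**Step 2:** With $G:=G_{K_k}$, solve

$$[G'(z^k)^TG'(z^k)+\mu_kI]h_k=-G'(z^k)^TG(z^k).\tag{5.2}$$

If

$$\|h_k\|\le\min\{\beta_kr_k,\sqrt{r_k}\}\qquad\text{and}\qquad\|\Phi(z^k+h_k)\|\le r_k/2,\tag{5.3}$$

set $z^{k+1}:=z^k+h_k$ and $\beta_{k+1}:=\beta_k$, and go to Step 4.

**Step 3:** Let $\alpha_k$ be the largest $\alpha\in\{1,\rho,\rho^2,\dots\}$ with

$$\Psi(z^k-\alpha\nabla\Psi(z^k))\le\Psi(z^k)-\sigma\alpha\|\nabla\Psi(z^k)\|^2.$$

Set $z^{k+1}:=z^k-\alpha_k\nabla\Psi(z^k)$ and $\beta_{k+1}:=\beta_k+1$.

**Step 4:** Set $k:=k+1$ and go to Step 1.

Iteration $k$ is called *successful* if (5.3) holds.

### 5.2. Global convergence

**Theorem 5.1.** *Algorithm 5.1 is well-defined. Its final point, if it stops, and each of its accumulation points are stationary points of $\Psi$. If $J(t)$ is nonsingular for all $t\in(0,1)^n$, these points solve the wLCP.*

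*Proof.* Let $L$ bound both $\|V\|$ and the Lipschitz constant of $\nabla\Psi$. If the algorithm does not stop, then $\mu_k>0$, so (5.2) has a unique solution. The test in Step 3 holds for $\alpha\le2(1-\sigma)/L$, so the $\alpha_k$ are bounded away from zero.

A successful iteration lowers $\Psi$ by at least $3r_k^2/8$, and $\|\nabla\Psi(z^k)\|\le Lr_k$. Hence there is $\delta>0$ such that every iteration satisfies

$$\Psi(z^{k+1})\le\Psi(z^k)-\delta\|\nabla\Psi(z^k)\|^2.\tag{5.4}$$

If the sequence is infinite, it follows that $\nabla\Psi(z^k)\to0$.

Finally, suppose that $V(z)^T\Phi(z)=0$. In each row with $\phi^{w_i}(z_i)=0$, replace $g^{w_i}(z_i)$ by $(\frac12,\frac12)$. This leaves the product unchanged. By Lemma 2.1 (ii), the new matrix is a positive row scaling of some $J(t)$ with $t\in(0,1)^n$. If that matrix is nonsingular, then $\Phi(z)=0$. □

### 5.3. Local quadratic convergence

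**Theorem 5.2.** *Suppose that $A$ has the FRP, or that $w=0$. Then every solution $z^*$ has a neighbourhood with the following property. Once an iterate of Algorithm 5.1 lies in it, the algorithm either stops at a solution or converges to a solution $\hat z$ with*

$$\|z^{k+1}-\hat z\|=O(\|z^k-\hat z\|^2).$$

*Proof.* By Theorem 3.1, the gradient inequality holds on a ball around $z^*$. We proceed in three steps.

*Convergence.* By (2.3) and (5.4), there is $\vartheta\in(0,1)$ such that $r_{k+1}\le\vartheta r_k$ whenever $z^k$ lies in the ball. Every step has length at most $Lr_k+\sqrt{r_k}$. So, if one iterate is close enough to $z^*$, all later iterates stay in the ball. If the algorithm stops there, (2.3) shows that it has found a solution. Otherwise the iterates converge to a solution $\hat z$, which we assume from now on.

Put $E_k:=\|z^k-\hat z\|$. Each step also has length at most $(L+\beta_k)r_k$, and $\beta_{k+j}\le\beta_k+j$. Thus, for large $k$,

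$$E_k\le\sum_{j\ge0}(L+\beta_k+j)\vartheta^jr_k\le C\beta_kr_k.\tag{5.5}$$

Since $\beta_k\le k+1$ and $r_k$ decreases geometrically, we also have $\beta_k^4r_k\to0$.

*The trial step.* By (5.5), $E_k=o(\sqrt{r_k})$. For large $k$, the set $K_k$ therefore equals $\hat K:=\{i:\hat z_i=0\}$. The map $G=G_{\hat K}$ is smooth near $\hat z$ and vanishes at $\hat z$.

The vector $h_k$ minimizes $\|G(z^k)+G'(z^k)h\|^2+\mu_k\|h\|^2$. Following [20], we compare it with a step to a solution, here $h=\hat z-z^k$. Since $E_k^2\le C\mu_k/\beta_k$ by (5.5), we get

$$\|G(z^k)+G'(z^k)h_k\|^2+\mu_k\|h_k\|^2\le CE_k^4+\mu_kE_k^2\le(1+C/\beta_k)\mu_kE_k^2.$$

Together with (5.1), (5.5) and Taylor's formula, this gives

$$\|h_k\|\le(1+C/\beta_k)E_k,\qquad \|\Phi(z^k+h_k)\|\le C(\sqrt{\mu_k}\,E_k+E_k^2)\le C\beta_k^3r_k^2.\tag{5.6}$$

For large $k$ we have $C\beta_k^3r_k^2\le r_k/2$ and $\beta_kr_k\le\sqrt{r_k}$. So a late iteration can be unsuccessful only if $\|h_k\|>\beta_kr_k$.

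*All late iterations are successful.* Suppose not. Then $\beta_k\to\infty$. Let $k$ be a large unsuccessful index, and let $l>k$ be the next successful one, if there is one. The gradient steps from index $k$ until then have total length at most $Lr_k/(1-\vartheta)$. If there is no such $l$, this gives $E_k\le Cr_k$. Otherwise (5.3), (5.5) and (5.6) give

$$E_l\le\beta_lr_l+E_{l+1}\le\beta_lr_l+C\beta_l^4r_l^2\le(\beta_l+1)r_l,$$

and, since $l-k\ge1$,

$$(\beta_l+1)r_l\le(\beta_k+l-k+1)\vartheta^{l-k}r_k\le(\vartheta\beta_k+C)r_k.$$

In both cases $E_k\le(\vartheta\beta_k+C)r_k$. By (5.6), $\|h_k\|\le(\vartheta\beta_k+C)r_k$ as well, with a larger $C$. This is less than $\beta_kr_k$ for large $k$, a contradiction.

Hence $\beta_k$ is eventually constant and $z^{k+1}=z^k+h_k$. By (5.5), (5.6) and the Lipschitz continuity of $\Phi$,

$$E_{k+1}\le Cr_{k+1}\le Cr_k^2\le CE_k^2.\qquad\square$$

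**Corollary 5.1.** *Suppose that the wLCP is column sufficient (for instance, monotone), or that it is in standard form and $M$ has the FRP. If Algorithm 5.1 stops, it stops at a solution. If its iterates have an accumulation point, then the whole sequence converges Q-quadratically to a solution. In standard form, if $M$ is also $R_0$, one of these two cases occurs for every $q$, every $w\ge0$ and every starting point.*

*Proof.* In both settings $J$ is nonsingular on $(0,1)^n$. In standard form this is Proposition 2.1 (iii). For a column sufficient problem, (2.4) shows that every $(a,b,v)\in\ker J(t)$ has $a=b=0$, and then $v=0$ because $R$ has full column rank. Now apply Theorems 5.1 and 5.2. If $M$ is $R_0$, the iterates are bounded by (3.4) and (5.4). □

## 6. Conclusions

The local error bound for the wLCP holds for all right-hand sides and all weights exactly when the coefficient matrix has the facial rank property. The same property characterizes the gradient inequality for all data. It covers every monotone and every sufficient problem, and it yields local quadratic convergence with no regularity assumption on the solution. Without it, some instance has no error bound of order above $1/2$, and even for $P_0$ matrices the order can be exponentially small in the number of positive weights.

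Two questions remain open. The first is the exact worst order between $81^{-p}$ and $2^{-p}$. The second is the characterization when the set of weighted indices is prescribed, where Theorem 3.1 gives a sufficient condition and Lemma 3.1 a necessary one. We have not tested Algorithm 5.1 numerically.
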